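# Coalescence time of node2vec random walks on networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A node2vec random walker gives weight $\alpha$ to back-tracking, weight $\beta$ to moving to a neighbor of the previously visited node, and weight $1$ to any other move. Meng and Masuda reported that small $\alpha$ and $\beta$ speed up diffusion unless they are too small, and they supported this claim with the coalescence time of two walkers on a two-clique network. We ask on which networks avoidance shortens the coalescence time, and when it can be excessive. Our networks are connected, undirected and unweighted, with $N\ge3$ nodes. Our walkers start from stationarity and move one at a time.

For $\beta=1$ and $0<\alpha<1$, we prove that the mean coalescence time is strictly smaller than that of simple random walks on every network, and we give an optimal bound on the gain. If no node has degree two, it is strictly increasing in $\alpha$ on $[0,\infty)$, so that complete avoidance of back-tracking is optimal. With weak inequalities, both results hold for the time that any number of walkers need to reach any set of configurations. Under a local eigenvalue condition, the comparison extends to $\beta<1$ on networks with equally many triangles on every edge. Monotonicity fails on large rings, and on large extended rings with $\alpha=\beta$.

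## 1. Introduction

The time at which two random walkers first occupy the same node is a basic measure of the speed of diffusion on a network. For ordinary random walks, it is closely related to the consensus time of the voter model and has been studied extensively [1–3]. Much less is known about it when the walkers have memory.

A widely used walk with memory is the one underlying the embedding algorithm node2vec [4]. It contains the non-backtracking random walk [5] as a special case. Meng and Masuda [6] reduced the dynamics of two node2vec walkers on a two-clique network to a 22-state Markov chain and computed their mean coalescence time numerically. From this computation and from spectral gaps, they concluded that diffusion is faster when the walkers avoid back-tracking and triangles, provided that the avoidance is not excessive. Subsequent theory has addressed the stationary probability and recurrence of a single walker [7, 8].

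In this study, we ask how far that conclusion holds for the coalescence time on general unweighted networks. For one walker, reducing back-tracking never increases the asymptotic variance of time averages [9, 10]. The argument does not carry over to two walkers, and the corresponding monotonicity is indeed false on a large ring. We nevertheless show that, for stationary walkers that move one at a time and do not distinguish triangles, avoiding back-tracking improves on the simple random walk on every network (Corollary 1). Moreover, the avoidance can be excessive only if there is a node of degree two (Theorem 2). We then treat the avoidance of triangles on two classes of networks (Theorem 3), determine the gain on vertex-transitive networks of degree at least three up to an additive error of $4N$ (Theorem 4), and analyze two networks on which complete avoidance is harmful (Theorem 5).

## 2. Model

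Let $G(V,E)$ be a connected, undirected and unweighted network with $N\ge3$ nodes and without self-loops or multiple edges. We denote by $d_v$ the degree of node $v$ and by $t_{uv}$ the number of triangles containing edge $(u,v)$. We set
$$\delta=\min\{d_v: d_v\ge2\}.$$
Thus $\delta\ge3$ means that no node has degree two. Nodes of degree one are allowed.

A walker that has just moved from $u$ to $v$ is in state $(u,v)$. It next moves to a neighbor $x$ of $v$ with probability $\omega(u,x)/Z(u,v)$, where
$$\omega(u,x)=\begin{cases}\alpha&\text{if }x=u,\\ \beta&\text{if $x$ is adjacent to $u$},\\ 1&\text{otherwise},\end{cases}\qquad Z(u,v)=\alpha+\beta t_{uv}+d_v-1-t_{uv}.$$
We assume $\alpha,\beta>0$. When $\beta=1$ and $\delta\ge3$, we also allow $\alpha=0$. At a node of degree one, the walker always returns, and we may take $\omega=Z=1$ there. The case $\alpha=\beta=1$ is the simple random walk (SRW).

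We call the walk *balanced* if there are numbers $\lambda_v>0$ such that $c_{uv}=\lambda_vZ(u,v)$ is symmetric in $u$ and $v$. This holds in the following cases.

- If $\beta=1$, or if $t_{uv}$ is the same for all edges, then $Z(u,v)$ depends only on $v$, and we take $c_{uv}=1$.
- If $G$ is regular, we take $c_{uv}=Z(u,v)$, as in Ref. [8].

For a balanced walk, $q(u,v)\propto c_{uv}$ is a stationary distribution on the directed edges (see Section 3.1). The *associated first-order walk* has transition probabilities $P(v,x)=c_{vx}/\sum_yc_{vy}$, and it has the same stationary distribution on the nodes. When $c_{uv}=1$, it is the SRW.

We consider $r\ge1$ walkers whose initial states are drawn independently from $q$. As in Ref. [6], one walker is selected uniformly at random in each time step and makes one move. Given a nonempty proper subset $U$ of $V^r$, let $\tau\ge0$ be the first time at which the vector of currently visited nodes belongs to $U$. We denote its mean by $\langle\tau\rangle$. We write $\langle\tau\rangle_P$ and $\langle\tau\rangle_{\rm SRW}$ for the corresponding means for stationary first-order walkers and simple random walkers. The *coalescence time* is the case $r=2$ and $U=\{(v,v):v\in V\}$.

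## 3. Results

### 3.1. A linear system for the mean hitting time

Consider a balanced walk. Let $\mathcal H$ be the space of real functions on the directed edges, with inner product $\langle f,f'\rangle=\sum_eq(e)f(e)f'(e)$. Adjoints, denoted by $\top$, and the order $\preceq$ of quadratic forms refer to this inner product. Define
$$Jf(u,v)=f(v,u),\qquad Kf(u,v)=\sum_{x:(v,x)\in E}\frac{\omega(u,x)}{Z(u,v)}f(x,v).$$
Both operators are stochastic. They are self-adjoint because $c_{uv}=c_{vu}$ and because $c_{uv}\,\omega(u,x)/Z(u,v)=\lambda_v\omega(u,x)$ is symmetric in $u$ and $x$. The transition operator of the walk is $T=KJ$, so $q$ is stationary.

Let $\mathcal H_0$ consist of the functions that depend only on the current node $v$, and let $\mathcal H_1$ be its orthogonal complement. With respect to $\mathcal H=\mathcal H_0\oplus\mathcal H_1$, we can write
$$K=\begin{pmatrix}1&0\\0&-M\end{pmatrix},\qquad J=\begin{pmatrix}P&B^\top\\B&C\end{pmatrix},$$
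where $Bf(u,v)=f(u)-Pf(v)$. Put $L=1-P$. The identity $J^2=1$ gives
$$B^\top B=L(2-L)\preceq2L,\qquad(1+C)B=BL,\qquad-1\preceq C\preceq1.\tag{1}$$

We express avoidance by the condition
$$0\preceq M\preceq k\quad\text{for some }k<1.\tag{2}$$
If $\beta=1$, then $M$ is multiplication by $(1-\alpha)/(d_v-1+\alpha)$. Functions in $\mathcal H_1$ vanish on edges pointing to nodes of degree one. Therefore, for $\beta=1$ and $\alpha\le1$, Eq. (2) holds with
$$k=\frac{1-\alpha}{\delta-1+\alpha}.\tag{3}$$

Assume Eq. (2), and set $s=M^{1/2}$, $R=\mathrm{diag}(1,s)$ and $\sigma=\mathrm{diag}(1,-1)$. Because $K=R\sigma R$, we obtain $(1-T)R=RA$, where
$$A=1-\sigma RJR=\begin{pmatrix}L&-B^\top s\\ sB&1+sCs\end{pmatrix}.\tag{4}$$
The off-diagonal part of $A$ is antisymmetric. Its symmetric part is $S=\mathrm{diag}(L,1+sCs)$, and $1+sCs\succeq1-k$. Unlike a comparison of variances, this structure is preserved when we add walkers.

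For $r$ walkers, we work in $\mathcal H^{\otimes r}$. A subscript $i$ indicates that an operator acts on the $i$th factor. We write $\mathbf A=\sum_iA_i$, $\mathbf S=\sum_iS_i$ and $\mathbf L=\sum_iL_i$. For $I\subset\{1,\dots,r\}$, let $f_I$ be the component of $f$ that lies in $\mathcal H_1$ in the factors $i\in I$ and in $\mathcal H_0$ in the other factors.

Let $\chi$ be multiplication by the indicator of the event that the current nodes are not in $U$. Because $K$ does not change the current node, $\chi$ commutes with $R_i$, $\sigma_i$ and the projections $f\mapsto f_I$. The function $\chi\mathbf 1$ has only an $\emptyset$ component.

**Lemma 1.** *Assume Eq. (2). There is a unique $h$ such that*
$$\chi h=h,\qquad\chi\mathbf Ah=\chi\mathbf1.\tag{5}$$
*Furthermore, $\langle\tau\rangle=r\theta$, where $\theta=\langle\mathbf1,h\rangle$.*

*Proof.* On components with $I\ne\emptyset$, we have $\mathbf S\succeq1-k$. On the $\emptyset$ component, $\mathbf S=\mathbf L$ is positive semidefinite, and its kernel consists of the constants. No nonzero constant vanishes on $U$. Thus, on the range of $\chi$, the symmetric part of $\chi\mathbf A\chi$ is positive definite. On that range, $\chi\mathbf A\chi$ is invertible and $e^{-t\chi\mathbf A\chi}$ decays exponentially.

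Now let each walker move at rate $1$ in continuous time. The mean hitting time of $U$ is then $\langle\tau\rangle/r$. Put $\mathbf Q=\sum_i(1-T_i)$ and $\mathbf R=R^{\otimes r}$. We have $\chi\mathbf Q\chi\,\mathbf R=\mathbf R\,\chi\mathbf A\chi$, and the self-adjoint operator $\mathbf R$ fixes $\chi\mathbf1$. Hence the probability that $U$ has not been hit by time $t$ is
$$\langle\chi\mathbf1,e^{-t\chi\mathbf Q\chi}\chi\mathbf1\rangle=\langle\chi\mathbf1,e^{-t\chi\mathbf A\chi}\chi\mathbf1\rangle.$$
Integration over $t$ completes the proof. ∎

Similarly, let $g=g_\emptyset$ solve $\chi g=g$ and $\chi\mathbf Lg=\chi\mathbf1$. Then $rg$ is the mean hitting time of $U$ for first-order walkers, as a function of their initial nodes. In particular, $\langle\tau\rangle_P=r\theta_P$, where $\theta_P=\langle\mathbf1,g\rangle=\langle g,\mathbf Lg\rangle$.

The next lemma will give the strict inequalities.

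**Lemma 2.** *Assume Eq. (2) and that $s$ is invertible. In the case of the coalescence time, $h_{\{i\}}\ne0$ for some $i$.*

*Proof.* Suppose that $h_{\{i\}}=0$ for both $i$, and put $h'=h-h_\emptyset$. Equation (5) gives
$$0=\langle h',\mathbf Ah\rangle=\langle h',\mathbf Sh'\rangle+\sum_i\langle h_{\{i\}},s_iB_ih_\emptyset\rangle=\langle h',\mathbf Sh'\rangle.$$
Hence $h'=0$. The $\emptyset$ and $\{1\}$ components of Eq. (5) now give $h=g$ and $\chi B_1g=0$. The latter means that, whenever $v\ne w$, the value $g(u,w)$ is the same for all neighbors $u$ of $v$. Choose $v$ with two distinct neighbors $u$ and $w$. Then $g(u,w)=g(w,w)=0$, which is impossible. ∎

### 3.2. Comparison with first-order random walks

**Theorem 1.** *Consider a balanced node2vec random walk that satisfies Eq. (2). For every $r$ and $U$,*
$$\frac{1-k}{1+k}\,\langle\tau\rangle_P\le\langle\tau\rangle\le\langle\tau\rangle_P.$$

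*Proof.* Put $h'=h-h_\emptyset$ and $e=\langle h',\mathbf Sh'\rangle\ge0$. By Eq. (5),
$$\theta=\langle h,\mathbf Ah\rangle=\langle h_\emptyset,\mathbf Lh_\emptyset\rangle+e,\qquad\theta=\langle\mathbf1,h_\emptyset\rangle=\langle\mathbf Lg,h_\emptyset\rangle.$$
The second identity and the Cauchy–Schwarz inequality yield $\langle h_\emptyset,\mathbf Lh_\emptyset\rangle\ge\theta^2/\theta_P$. Therefore,
$$0\le e\le\frac{\theta(\theta_P-\theta)}{\theta_P}.\tag{6}$$
Because $\theta>0$, this proves the upper bound.

Next, Eqs. (4) and (5) give
$$\theta_P=\langle g,\mathbf Ah\rangle=\theta-\sum_i\langle B_ig,s_ih_{\{i\}}\rangle.$$
We have $\sum_i\|B_ig\|^2\le2\theta_P$ by Eq. (1), and $\sum_i\|s_ih_{\{i\}}\|^2\le ke/(1-k)$. Using Eq. (6), we obtain
$$(\theta_P-\theta)^2\le\frac{2k}{1-k}\,\theta_Pe\le\frac{2k}{1-k}\,\theta(\theta_P-\theta).$$
Thus $\theta_P\le\theta(1+k)/(1-k)$. ∎

**Corollary 1.** *Let $\beta=1$ and $0<\alpha<1$, with $\alpha=0$ also allowed if $\delta\ge3$. For every network and every $r$ and $U$,*
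$$\frac{\delta-2+2\alpha}{\delta}\,\langle\tau\rangle_{\rm SRW}\le\langle\tau\rangle\le\langle\tau\rangle_{\rm SRW}.$$
*The upper bound is strict for the coalescence time.*

*Proof.* Substitute Eq. (3) into Theorem 1. Equality in the upper bound forces $e=0$ by Eq. (6), which Lemma 2 excludes for the coalescence time. ∎

We remark that the update rule matters. Suppose that both walkers move in every time step on a ring with odd $N$. As $\alpha\to0$, walkers that travel in the same direction keep their distance for an arbitrarily long time, and the mean coalescence time diverges.

### 3.3. Dependence on the back-tracking weight

Theorem 1 compares a walk with memory to a walk without memory. To compare two walks with memory, we differentiate $\theta$.

**Lemma 3.** *Consider a family of balanced walks that depends smoothly on a parameter $x$, with $c_{uv}$ independent of $x$. Suppose that $0\preceq M\preceq1/2$ and*
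$$\frac{ds}{dx}=-\frac\rho2Ds,$$
*where $\rho>0$ is a scalar and $D$ is multiplication on $\mathcal H_1$ by a function of the current node with values in $[1,3/2]$. Then $d\theta/dx\ge0$. The inequality is strict unless $h_{\{i\}}=0$ for all $i$.*

*Proof.* Extend $D$ by zero on $\mathcal H_0$, and put $\boldsymbol\sigma=\sigma^{\otimes r}$. Equation (4) shows that $\mathbf A^\top=\boldsymbol\sigma\mathbf A\boldsymbol\sigma$. Hence $\boldsymbol\sigma h$ solves the adjoint of Eq. (5), and $d\theta/dx=-\langle\boldsymbol\sigma h,(d\mathbf A/dx)h\rangle$. Because $dR/dx=-\rho DR/2$, we have
$$\frac{dA}{dx}=\frac\rho2\left[D(1-A)+(1-A)D\right].$$
The two terms contribute equally, so
$$\frac{d\theta}{dx}=-\rho\sum_i\langle\boldsymbol\sigma D_ih,(1-A_i)h\rangle.$$

The vector $\boldsymbol\sigma D_ih$ lies in the range of $\chi$ and has no $\emptyset$ component. By Eq. (5), it is orthogonal to $\mathbf Ah$. We may therefore replace $-A_i$ by $\sum_{j\ne i}A_j$, which gives $d\theta/dx=\rho\Phi$ with
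$$\Phi=\sum_i\sum_{I\ni i}(-1)^{|I|-1}\Big\langle D_ih_I,\ h+\sum_{j\ne i}A_jh\Big\rangle.\tag{7}$$
Equation (5) also gives
$$\sum_j\langle h_I,A_jh\rangle=0\qquad(I\ne\emptyset).\tag{8}$$
For $r=1$, Eq. (7) is plainly nonnegative. For $r\ge2$, its terms have both signs. We prove in the Appendix that Eq. (8) implies $\Phi\ge0$, with strict inequality if some $h_{\{i\}}\ne0$. ∎

**Theorem 2.** *Let $\beta=1$. For every $r$ and $U$, the mean $\langle\tau\rangle$ is nondecreasing in $\alpha$*

*(i) on $[0,\infty)$ if no node has degree two;*

*(ii) on $[1/3,\infty)$ for every network.*

*On these intervals, the mean coalescence time is strictly increasing.*

*Proof.* First, let $\max(0,1-\delta/3)\le\alpha<1$. Then $M\preceq1/2$ by Eq. (3). Differentiating $s=[(1-\alpha)/(d_v-1+\alpha)]^{1/2}$, we find that Lemma 3 applies with $x=\alpha$ and
$$\rho=\frac1{1-\alpha},\qquad D=\frac{d_v}{d_v-1+\alpha}=1+M.$$
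Lemma 2 gives strictness for the coalescence time.

Second, let $\alpha>1$. Then $K=\mathrm{diag}(1,\kappa)$, where $\kappa=(\alpha-1)/(d_v-1+\alpha)\in(0,1)$. We now put $R=K^{1/2}$ and
$$A=1-RJR=(1-R^2)+R(1-J)R.$$
This operator is self-adjoint and positive semidefinite, and its kernel consists of the constants. We again have $(1-T)R=RA$, so the proof of Lemma 1 applies.

Because $\kappa$ increases with $\alpha$, we have $dR/d\alpha=D'R$. Here $D'$ vanishes on $\mathcal H_0$ and is multiplication by a positive function of the current node on $\mathcal H_1$. The calculation leading to Eq. (7), with $\sigma$ replaced by the identity, gives
$$\frac{d\theta}{d\alpha}=2\sum_i\Big\langle D'_ih,\ h+\sum_{j\ne i}A_jh\Big\rangle\ge2\sum_i\langle D_i'h,h\rangle\ge0.$$
We used that $D_i'$ and $A_j$ are commuting positive semidefinite operators. Equality forces $h=h_\emptyset$, and hence $h=g$ and $\chi B_1g=0$. For the coalescence time, this is impossible, as in the proof of Lemma 2.

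Finally, $\langle\tau\rangle$ is continuous at $\alpha=1$. ∎

Theorem 2(i) covers, for example, the extended ring and the two-clique network of Ref. [6] with unit bridge weight and cliques of at least four nodes.

The spectral gap obeys no such rule. On the complete graph with $N\ge4$, the second largest eigenvalue in modulus is $1/(N-1)$ for the SRW and $1/\sqrt{N-2}$ for the non-backtracking walk [5]. There, forbidding back-tracking slows relaxation but speeds up coalescence.

### 3.4. Avoidance of triangles

Let $W_v$ be the adjacency matrix of the subnetwork induced by the neighbors of $v$. Let $-\vartheta\le0$ be the smallest eigenvalue of all the matrices $W_v$.

**Theorem 3.** *Let $0<\alpha,\beta\le1$, and suppose that*
$$1-\alpha\ge\vartheta(1-\beta).\tag{9}$$
*The following statements hold for every $r$ and $U$.*

*(i) If $G$ is regular, then $\langle\tau\rangle\le\langle\tau\rangle_P$, where the first-order walk has edge weights $Z(u,v)$.*

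*(ii) If every edge lies in exactly $t$ triangles, then $\langle\tau\rangle\le\langle\tau\rangle_{\rm SRW}$. If in addition $(1-\alpha)+t(1-\beta)\le\delta/3$, then $\langle\tau\rangle$ is nonincreasing along the line segment from $(1,1)$ to $(\alpha,\beta)$.*

*Proof.* Index $\Omega_v=(\omega(u,x))$ by the neighbors $u$ and $x$ of $v$. Then $\Omega_v$ is the all-ones matrix minus
$$Y_v=(1-\alpha)+(1-\beta)W_v.$$
By Eq. (9), $Y_v$ is positive semidefinite, so $\Omega_v$ has at most one positive eigenvalue.

Let $f\in\mathcal H_1$ be supported on the edges pointing to $v$. In ordinary matrix notation, $f^\top\Omega_v\mathbf1=0$, whereas $\mathbf1^\top\Omega_v\mathbf1>0$. If $f^\top\Omega_vf$ were positive, $\Omega_v$ would be positive definite on a two-dimensional space. Hence $\langle f,Kf\rangle\le0$, and $M\succeq0$. The stochastic matrix $K$ has a positive diagonal, so $-1$ is not one of its eigenvalues. Thus Eq. (2) holds, and Theorem 1 gives both comparisons.

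For the last statement, put $m=(1-\alpha)+t(1-\beta)$, and consider the parameters $(1-y(1-\alpha),\,1-y(1-\beta))$ with $0<y\le1$. Each $W_v$ has constant row sums $t$, so $\|Y_v\|\le m$. At node $v$,
$$M=\frac{yY_v}{d_v-ym}\preceq\frac{m}{d_v-m}\le\frac12.$$
Lemma 3 applies with $x=-y$, $\rho=1/y$ and $D=d_v/(d_v-ym)\in[1,3/2]$. ∎

For a large periodic triangular lattice, $t=\vartheta=2$ and $\delta=6$. Both conclusions of part (ii) then hold whenever $1-\alpha\ge2(1-\beta)\ge0$.

Condition (9) cannot be dropped. On the complete graph, it reads $\alpha\le\beta$, and the walk depends only on $\alpha/\beta$. If $\alpha>\beta$, Theorem 2 shows that coalescence is strictly slower than for the SRW.

### 3.5. Mean coalescence time on vertex-transitive networks

We now show that the lower bound in Corollary 1 is optimal. On a $d$-regular network with $\beta=1$, put $k=(1-\alpha)/(d-1+\alpha)$. For a walker in state $(u,v)$, the mean of a function $f$ at the next node is $(1+k)Pf(v)-kf(u)$. Therefore, in one move,
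$$\text{the mean change of }f(v)-kf(u)\text{ is }-(1+k)Lf(v).\tag{10}$$

**Theorem 4.** *Let $G$ be vertex-transitive with degree $d\ge3$, and let $\beta=1$ and $0\le\alpha\le1$. The mean coalescence time satisfies*
$$0\le\langle\tau\rangle-\frac{d-2+2\alpha}{d}\,\langle\tau\rangle_{\rm SRW}\le4N.$$

*Proof.* The left inequality follows from Theorem 1 and Eq. (3). Let $H(v,w)$ be the mean hitting time of $w$ from $v$ for one simple random walker. On a vertex-transitive network, $H$ is symmetric [1]. Because the mean return time to each node is $N$, the function $LH(\cdot,w)$ equals $1$ away from $w$ and $1-N$ at $w$. In particular, $H(u,w)\le d(N-1)$ for adjacent $u$ and $w$.

For walkers in states $(u,v)$ and $(x,w)$, define
$$F=H(v,w)-kH(u,w)-kH(v,x)+k^2H(u,x).\tag{11}$$
Suppose that $v\ne w$. We apply Eq. (10) to $f=H(\cdot,w)-kH(\cdot,x)$. A move of the first walker changes $F$ on average by
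$$-(1+k)\left(1-k+kN\,\mathbb 1_{\{v=x\}}\right)\le-(1-k^2).$$
The same bound holds for the second walker.

For $k=0$, the mean change is exactly $-1$, and $F=0$ at coalescence. Hence $\langle\tau\rangle_{\rm SRW}$ is the average of $H$ over $V^2$. For general $k$, the initial mean of $F$ is therefore $(1-k)^2\langle\tau\rangle_{\rm SRW}$, whereas $F\ge-2kd(N-1)$ at coalescence. Optional stopping yields
$$\langle\tau\rangle\le\frac{1-k}{1+k}\langle\tau\rangle_{\rm SRW}+\frac{2kd}{1-k^2}(N-1).$$
Because $k\le1/(d-1)$, we have $2kd/(1-k^2)\le2(d-1)/(d-2)\le4$. ∎

Consequently, $\langle\tau\rangle/\langle\tau\rangle_{\rm SRW}\to(d-2+2\alpha)/d$ along any sequence of vertex-transitive networks of degree $d\ge3$ with $\langle\tau\rangle_{\rm SRW}/N\to\infty$. Such sequences exist for every $d\ge3$. For example, the Cartesian product of a ring of length $n$ and the complete graph on $d-1$ nodes has $\langle\tau\rangle_{\rm SRW}\ge(n^2-1)/6$, because the ring coordinates of the two walkers must coincide.

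### 3.6. Ring and extended ring networks

In the extended ring of Ref. [6], node $v$ is adjacent to $v\pm1$ and $v\pm2$ modulo $N$.

**Theorem 5.** *The mean coalescence time has the following properties.*

*(i) On the ring with $\beta=1$ and $0<\alpha\le1$,*
$$\langle\tau\rangle\le\frac{\alpha N^2}6+N+\frac1{2\alpha},\qquad\text{whereas}\qquad\liminf_{\alpha\to0}\langle\tau\rangle\ge\frac{N^2-1}{12}.$$
*In particular, $\langle\tau\rangle$ is not monotone in $\alpha$ when $N\ge21$.*

*(ii) On the extended ring with $N\ge7$ and $\alpha=\beta=\epsilon$, we have $\langle\tau\rangle=O(N)$ for $\epsilon=1/N$, whereas $\liminf_{\epsilon\to0}\langle\tau\rangle\ge(N/4-1)^2/24$.*

*Proof.* We lift the positions to the integers so that the difference $\Delta=w-v$ is initially uniform on $\{0,\dots,N-1\}$. Coalescence occurs when $\Delta$ is a multiple of $N$. The probability that $\tau>n$ is continuous in the parameters for each $n$. By Fatou's lemma, it suffices to prove the lower bounds for the limiting dynamics with $\alpha=0$ or $\epsilon=0$.

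(i) Put $k=(1-\alpha)/(1+\alpha)$. Define $F$ by Eq. (11), with $H(v,w)$ replaced by the polynomial $(w-v)(N-w+v)$. By Eq. (10), the mean change of $F$ in each step is exactly $-(1-k^2)$. With $\xi=(u-v)+(w-x)\in\{0,\pm2\}$, we have
$$F=(1-k)^2\Delta(N-\Delta)+k(1-k)\xi(N-2\Delta)+2k-k^2\xi^2.$$
The initial mean of $F$ is $(1-k)^2(N^2-1)/6+2k-2k^2$. At coalescence, $\Delta\in\{0,N\}$, so $F\ge-2k(1-k)N+2k-4k^2$. Optional stopping gives
$$\langle\tau\rangle\le\frac{\alpha(N^2-1)}6+(1-\alpha)N+\frac{(1-\alpha)^2}{2\alpha}.$$

For $\alpha=0$, the walkers travel in the same direction with probability $1/2$. In that case, $\Delta$ performs a simple random walk and is absorbed after $(N^2-1)/6$ steps on average. This proves the lower bound. The bound at $\alpha=1/N$ is $5N/3$, which is smaller than $(N^2-1)/12$ for $N\ge21$. It is also smaller than the value $(N^2-1)/6$ at $\alpha=1$.

(ii) After a step $+1$, the steps $+2,+1,-1,-2$ have weights $1,\epsilon,\epsilon,\epsilon$. After a step $+2$, they have weights $1,1,\epsilon,\epsilon$. The weights after negative steps are symmetric.

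Let $\epsilon=1/N$. Each move reverses the direction of the selected walker with a probability between $1/(2N)$ and $2/N$. From any state, the walkers therefore have opposite directions within $N$ steps with probability at least $1-e^{-1/2}$. At that time, measure their gap along the arc into which both are moving, and add $N$ to it if it equals $1$. Each step without a reversal reduces the gap by $1$ or $2$. Thus, with probability at least $(1-2/N)^N$, the gap reaches $2$ or $3$ within $N$ further steps and without a reversal.

A forward step of length $2$, followed if necessary by a forward step of length $1$ of the same walker, then causes coalescence. This has probability at least $1/18$. Hence, from any state, coalescence occurs within $2N+2$ steps with a probability bounded away from zero uniformly in $N$. It follows that $\langle\tau\rangle=O(N)$.

Let $\epsilon=0$. With probability at least $1/6$, the walkers initially have the same direction and $N/4\le\Delta\le3N/4$. By symmetry, assume that the direction is positive, and let $\ell_i\in\{1,2\}$ be the last step of walker $i$. In a move of walker $i$, its position minus $\ell_i/3$ increases by at most $2$, and by exactly $5/3$ on average. Therefore, $\Delta-(\ell_2-\ell_1)/3$ is a martingale with increments of modulus at most $2$. It must change by at least $N/4-1$ before coalescence, which takes at least $(N/4-1)^2/4$ steps on average. ∎

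Part (i) shows that the degree assumption in Theorem 2(i) cannot be removed. The extended ring has no node of degree two, so the excess in part (ii) requires the avoidance of triangles. On both networks, complete avoidance lets the walkers travel side by side instead of toward each other.

## 4. Discussion

We have shown that, for stationary walkers with $\beta=1$ that move one at a time, avoiding back-tracking shortens the mean coalescence time on every connected unweighted network with at least three nodes. Without nodes of degree two, stronger avoidance is always better, although the gain is at most a factor of $\delta/(\delta-2)\le3$. This proves the back-tracking part of the picture proposed in Ref. [6] for the coalescence time, and identifies what is needed for an exception.

The closest earlier results concern one walker. Neal [9] proved that reducing back-tracking does not increase the asymptotic variance. Andrieu and Livingstone [10] derived a general ordering of this kind from the factorization of $T$ into two reversible operators. We have borrowed that factorization and their use of a derivative of the resolvent, and the upper bound and monotonicity for $r=1$ are close in substance to their results. Their criterion requires a semidefinite perturbation. For two walkers with $\beta=1$, the relevant perturbation is $K'\otimes J+J\otimes K'$, where $K'=dK/d\alpha$. It is indefinite: its compression to $\mathcal H_1\otimes\mathcal H_0$ is $K'\otimes P$, and $P$ has eigenvalues of both signs. Spectra, hitting times and Kemeny's constant of a single second-order walker have been studied in Refs. [5, 11–13]. We are not aware of an earlier general comparison or monotonicity theorem for several such walkers.

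Several other ideas in our proofs have precedents. It is known that adding an antisymmetric part to a reversible generator reduces variances and stationary hitting times [14, 15]. Here that principle becomes applicable through the change of variables in Eq. (4). Decomposing a resolvent equation into levels that are coupled by an antisymmetric operator is familiar from interacting particle systems [16]. The function in Eq. (11) adapts the hitting-time potential of Coppersmith, Tetali and Winkler [17] to walkers with memory. The reversal probability of order $1/N$ in Theorem 5 is that of Diaconis, Holmes and Neal [18], and the slow meeting of walkers that circle a ring in the same direction was noted in Ref. [19].

Our results do not cover arbitrary initial conditions, including those used in Ref. [6], or weighted networks. They do not compare unbalanced walks, and we do not claim that the constant $1/3$ in Theorem 2(ii) is optimal. They also do not cover the full coalescence of $N$ walkers, which depends on whose memory survives each merger. Whether that time is monotone in $\alpha$ on networks without nodes of degree two remains open.

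## Appendix: Positivity of the quadratic form in Lemma 3

We show that $\Phi\ge0$ under Eq. (8), using only Eqs. (1) and (4), the bound $\|s\|^2\le1/2$, and the fact that the spectrum of $D$ on $\mathcal H_1$ lies in $[1,3/2]$.

Set $\mu_1=0$, $\mu_m=3m$ for even $m$, and $\mu_m=m$ for odd $m\ge3$. For each $I$ with $|I|=m\ge2$, we add $\mu_m$ times the left-hand side of Eq. (8) to $\Phi$. We distribute the added terms among $i\in I$ by the identity
$$\sum_j=\sum_{i\in I}\Big[\frac1m\sum_{j\notin I}+\frac1{m-1}\sum_{j\in I\setminus\{i\}}\Big].$$
This gives $\Phi=\sum_i\Phi_i$. The form $\Phi_i$ involves only components $h_I$ with $I\ni i$, and $D_i$ is the only operator in it that acts on the $i$th factor. Expanding that factor in an orthonormal eigenbasis of $D$, we may treat $D$ as a scalar in $[1,3/2]$. With $m=|I|$, we then have
$$\Phi_i=\sum_{I\ni i}\Big[(-1)^{m-1}D\|h_I\|^2+x_m\sum_{j\notin I}\langle h_I,A_jh\rangle+y_m\sum_{j\in I\setminus\{i\}}\langle h_I,A_jh\rangle\Big],$$
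where
$$x_m=\frac{\mu_m}m+(-1)^{m-1}D,\qquad y_m=\frac{\mu_m}{m-1}+(-1)^{m-1}D.$$

For $I\ni i$ and $j\notin I$, write $a=h_I$, $b=h_{I\cup\{j\}}$, $z=s_jb$ and $\ell=\langle a,L_ja\rangle$. We share the norm term of each set of size $m+1\ge2$ equally among its $m$ elements other than $i$. By Eq. (4),
$$\Phi_i=D\|h_{\{i\}}\|^2+\sum_{I\ni i}\sum_{j\notin I}F_{I,j},$$
where
$$F_{I,j}=x_m\ell+(y_{m+1}-x_m)\langle z,B_ja\rangle+y_{m+1}\left(\|b\|^2+\langle z,C_jz\rangle\right)+(-1)^m\frac Dm\|b\|^2.$$
Because $\|z\|^2\le\|b\|^2/2$, Eq. (1) gives
$$\|b\|^2+\langle z,C_jz\rangle\ge\tfrac12\|b\|^2+\langle z,(1+C_j)z\rangle\ge\tfrac12\|b\|^2,\qquad|\langle z,B_ja\rangle|\le\sqrt\ell\,\|b\|.$$

*Even $m$.* Here $x_m=3-D\ge3/2$ and $y_{m+1}=1+1/m+D\ge2$. Their difference $2D-2+1/m$ lies in $[0,3/2]$. Therefore,
$$F_{I,j}\ge\tfrac32\ell-\tfrac32\sqrt\ell\,\|b\|+\|b\|^2\ge\tfrac{15}{16}\ell.\tag{12}$$

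*Odd $m\ge3$.* Here $x_m=1+D\ge2$ and $y_{m+1}=3+3/m-D$. Thus $|y_{m+1}-x_m|\le1$, and
$$\frac{y_{m+1}}2-\frac Dm=\frac{3-D}2+\frac{3/2-D}m\ge\frac34.$$
Therefore, $F_{I,j}\ge2\ell-\sqrt\ell\,\|b\|+\frac34\|b\|^2\ge0$.

*The case $m=1$.* From now on, write $a=h_{\{i\}}$, $b_j=h_{\{i,j\}}$ and $z_j=s_jb_j$. Because $x_1=D$ and $y_2=6-D$,
$$F_{\{i\},j}\ge D\langle a,L_ja\rangle+(6-2D)\langle z_j,B_ja\rangle+(6-3D)\|z_j\|^2+(6-D)\langle z_j,(1+C_j)z_j\rangle.$$
We combine this bound with Eq. (12) for $m=2$ and discard the nonnegative terms with $m\ge3$. For $l\ne i,j$, the operator $L_l$ commutes with $s_j$, so $\langle b_j,L_lb_j\rangle\ge2\langle z_j,L_lz_j\rangle$. Also, $6-D\ge15/8$. With $\Lambda=\sum_{j\ne i}L_j$, we obtain
$$\Phi_i\ge D\langle a,(1+\Lambda)a\rangle+\sum_{j\ne i}\Big[(6-2D)\langle z_j,B_ja\rangle+\langle z_j,X^{(j)}z_j\rangle\Big],$$
where
$$X^{(j)}=6-3D+\frac{15}8\Big(1+C_j+\sum_{l\ne i,j}L_l\Big)$$
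is positive definite.

By Eq. (1), $X^{(j)}B_j=B_jX$, where $X=6-3D+\frac{15}8\Lambda$. Minimization over $z_j$ shows that the $j$th bracket is at least
$$-(3-D)^2\langle a,B_j^\top B_jX^{-1}a\rangle\ge-2(3-D)^2\langle a,L_jX^{-1}a\rangle.$$
Here we used that $B_j^\top B_j=L_j(2-L_j)$ and that $L_j$ commutes with $X$. Summing over $j$, we find $\Phi_i\ge\langle a,\varphi(\Lambda)a\rangle$, where
$$\varphi(\zeta)=D(1+\zeta)-\frac{2(3-D)^2\zeta}{6-3D+15\zeta/8}.$$

For $1\le D\le3/2$, we have $D(6-3D)\ge9/4$ and $2(3-D)^2\le8$. Hence, for $\zeta\ge0$,
$$\Big(6-3D+\frac{15\zeta}8\Big)\varphi(\zeta)\ge(1+\zeta)\Big(\frac94+\frac{15\zeta}8\Big)-8\zeta=\frac{15\zeta^2-31\zeta+18}8>0,$$
because $31^2<4\cdot15\cdot18$. Since $\Lambda\succeq0$, we conclude that $\Phi_i\ge0$, with strict inequality if $h_{\{i\}}\ne0$. ∎
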